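# Counting the Gaussian noise dimensions retained by bi-direction penalized k-means with spare centroids

Claude

*Autonomous unpublished manuscript*

**Keywords:** Penalized clustering; Embedding dimension; Group lasso; Fused lasso; Gaussian maxima

## Abstract

Bi-direction penalized clustering (BiPClust) starts with too many dimensions and too many centroids. It relies on a group lasso to remove the former and a fused lasso to merge the latter. We ask how many redundant dimensions survive when spare centroids are available. We study global minimizers of the population criterion with small, unweighted penalties, for data consisting of a bounded informative block and independent standard Gaussian noise. The number $K$ of centroids and the number of noise dimensions are assumed sufficiently large.

With the group lasso alone, at level $\lambda_2$, the number of retained noise dimensions has exact order $\log^2(1/\lambda_2)$. A fused lasso at level $\lambda_1$ can increase this number to a power of $1/\lambda_2$: if $\lambda_1K=\lambda_2^{\rho}$ with $0<\rho<2$, it is $\lambda_2^{-\min(\rho,\,2-\rho)+o(1)}$. We also treat samples of size $n$ with $K=\lfloor\sqrt n\rfloor$ and power-law tuning in the range of the existing consistency theory. In that case $q^{1-o(1)}$ of $q$ polynomially many noise dimensions are retained.

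## 1. Introduction

When an embedding of a network is clustered, neither its useful dimension nor the number of communities is usually known. Yang, Xiang, Luo and Zhang [14] propose to overstate both and let a penalized k-means criterion reduce them. Their method, BiPClust, puts a group lasso on the columns of the centroid matrix and a fused lasso on the differences of its rows. Their experiments start from about $\sqrt n$ centroids.

Dimension selection in clustering has been studied extensively since the sparse clustering of Witten and Tibshirani [13]. Sun, Wang and Fang [10] proved selection consistency for k-means with an adaptive group lasso, and [14] extends their argument to two penalties. Levrard [2] obtained sparse oracle inequalities and support recovery under a margin condition. Raymaekers and Zamar [8] proved variable selection results for several penalties.

These selection results concern a given number of clusters for which the noise coordinates are of no use. Spare centroids change the problem, because they can lower the loss by quantizing the noise itself. Manole and Khalili [3] observed in simulations of mixture models that an all-pairs fusion penalty is sensitive to the initial number of components. We know of no result that counts the dimensions selected when the penalties themselves limit the number of centroids in use.

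We obtain this count for small, unweighted penalties, a bounded informative block and independent Gaussian noise. Given enough centroids and noise dimensions, the population minimizer with the group lasso alone keeps about $\log^2(1/\lambda_2)$ noise dimensions. Adding the fused lasso can raise the count to $\lambda_2^{-1+o(1)}$. The reason is that the fused lasso favors sparse centroids, and many sparse centroids need many coordinates. Thus the penalty meant for the clusters works against the penalty meant for the dimensions.

Section 2 gives the setting and tools. Section 3 states the theorems, Section 4 applies them to samples, and Section 5 discusses their scope. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Problem settings

An embedded observation is $Z=(S,X)$. The informative block $S$ has an arbitrary fixed distribution on a cube $Q=[-R,R]^{p_0}$, where $p_0=0$ is allowed. The redundant block $X\sim N(0,I_q)$ is independent of $S$. We write $|\cdot|$ for the Euclidean norm and split the centroids as $\xi_k=(\theta_k,\mu_k)\in\mathbb R^{p_0}\times\mathbb R^q$.

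**Definition 1. BiPClust criterion.** For $\lambda_1\ge0$ and $\lambda_2>0$, a *minimizer* is a global minimizer over $\xi=(\xi_1,\dots,\xi_K)$ of
$$
E\min_k|Z-\xi_k|^2+B(\xi),\qquad 
B(\xi)=\lambda_1\sum_{k<l}\|\xi_k-\xi_l\|_1+\lambda_2\sum_j|\xi_{\cdot j}|. \tag{1}
$$

This is the population form of criterion (14) in [14]. Minimizers exist by coercivity. We put $\tau=\lambda_1K$.

**Definition 2. Retained dimensions and clusters.** Let $\sigma_j=|\mu_{\cdot j}|$. The number of retained noise dimensions is
$$s=\#\{j:\sigma_j>0\}.$$
Let $k(Z)$ be the least index of a nearest centroid, let $1_k$ be the indicator of $\{k(Z)=k\}$, and let $w_k=E1_k$. The effective number of clusters is $K_{\rm eff}=1/\sum_kw_k^2$.

We work with the scores
$$
f_k=2\langle X,\mu_k\rangle-|\mu_k|^2,\qquad F=\max_kf_k,\qquad G=\max_k\{f_k-|S-\theta_k|^2\}.
$$
Criterion (1) equals $q-V$, where $V=EG-B$. Let $V^*=\max V$.

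A configuration is *admissible* if every $\theta_k$ lies in $Q$. Clipping an inadmissible configuration to $Q$ lowers the group penalty and raises no other term, so minimizers are admissible. For admissible configurations,
$$
F-C\le G\le f_{k(Z)}\le F. \tag{2}
$$
Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the law of $S$ and on fixed auxiliary parameters, but not on $K,q,\lambda_1,\lambda_2$.

### 2.2. Gaussian tools

Let $\varphi$, $\Phi$ and $\bar\Phi$ be the standard normal density, distribution function and tail. The function $e^{z^2/2}\bar\Phi(z)$ decreases. Hence, for $y>0$ and $r=|\mu_k|>0$,
$$
P(f_k>y)=\bar\Phi\Big(\frac{y+r^2}{2r}\Big)\le\bar\Phi(\sqrt y)\exp\Big(-\frac{(y-r^2)^2}{8r^2}\Big). \tag{3}
$$
Put $v_k=\mu_k/r$. Conditionally on $f_k>y$,
$$
X=tv_k+X^\perp,\qquad t\ge\sqrt y, \tag{4}
$$
where $X^\perp$ is standard Gaussian on $v_k^\perp$ and independent of $t$.

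Besides standard Gaussian and chi-square estimates, we use three published results.

- **Šidák [9].** For unit vectors $v_k$ and $z_k>0$,
$$P(|\langle X,v_k\rangle|\le z_k\ \forall k)\ge\prod_k(1-2\bar\Phi(z_k)).$$
- **Paouris and Valettas [7, Theorem 2.1].** If $F$ is an integrable convex function of $X$ with median $m$, then for $t>0$,
$$P\big(F<m-tE(F-m)_+\big)\le\bar\Phi(\sqrt{2\pi}\,t/32).$$
- **Maurer [4].** For independent random signs, a class of $\mathbb R^K$-valued maps $g$, and a 1-Lipschitz function $h$,
$$E\sup_g\sum_i\epsilon_ih(g(z_i))\le\sqrt2\,E\sup_g\sum_{i,k}\epsilon_{ik}g_k(z_i).$$

### 2.3. Motivations and innovations

BiPClust assigns one task to each penalty, so it is natural to ask whether the two tasks interact. Our analysis has three features.

- (1) It bounds the exact number of nonzero noise columns from both sides, with no uniqueness, margin or Hessian assumption.
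- (2) It places no upper bound on $K$ or $q$ in the population problem.
- (3) It determines the optimal value up to $o(1)$ in the range where the count is polynomial.

## 3. Redundant dimensions under bi-direction penalties

### 3.1. Overview

The following heuristic explains the results and is not used in the proofs. About $M$ well-spread centroids in $s\gg\log M$ noise dimensions lower the loss by roughly
$$2\log M-\log\log M-2(\log M)^2/s.$$
Their group penalty is of order $\lambda_2\sqrt{Ms\log M}$. At a fixed penalty, doubling $s$ therefore halves $M$. The best balance is $s\asymp\log^2M$.

If the unused centroids sit at the origin, the fused penalty is about $\tau\sum_k\|\mu_k\|_1$. Making the centroids sparser then buys a constant factor more of them, but it requires polynomially more coordinates. The minimizer accepts this exchange for as long as the group penalty permits.

### 3.2. Theorem analysis

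**Theorem 1.** *In the model of Section 2.1, let $\ell=\log(1/\lambda_2)$. Suppose that $\lambda_2$ is sufficiently small, $K\ge\lambda_2^{-2}$ and $q\ge\ell^2$. If $\lambda_1=0$, every minimizer satisfies*
$$
c\,\ell^2\le s\le C\ell^2,\qquad K_{\rm eff}\asymp\lambda_2^{-2}\ell^{-3}.
$$
*If $0<\tau\le\lambda_2^2$, the same holds with the upper bound on $s$ replaced by $C\ell^4$. All constants depend only on the law of $S$.*

The proof is given in **Appendix B**.

To describe larger fused penalties, define for $\beta>0$
$$
\kappa(\beta)=\lfloor1/\beta\rfloor\sqrt\beta+\sqrt{1-\beta\lfloor1/\beta\rfloor}.
$$
By concavity of the square root, $\kappa(\beta)$ is the least $\ell_1$ norm of a unit vector whose entries are at most $\sqrt\beta$ in absolute value. The function $\kappa$ is continuous, strictly decreasing on $(0,1]$, and equal to 1 afterwards.

For a probability measure $\nu$ on $Q$, let $m_\nu(S)=\int e^{-|S-\theta|^2/2}\,d\nu(\theta)$. With $\gamma$ denoting Euler's constant, put
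$$
\Psi(\beta)=2\gamma-2-\log\big(2\pi\kappa(\beta)^2\big)+2\sup_\nu E\log m_\nu(S).
$$

**Theorem 2.** *In the model of Section 2.1, put*
$$
N=1/\tau,\qquad L=\log N,\qquad D=\min\Big\{q,\ \frac{\tau}{(\tau+\lambda_2)^2}\Big\}.
$$
*Consider a sequence of parameters such that*

- *(i) $0<\tau\to0$ and $K\ge N$;*
- *(ii) $\log D/L\to\alpha\in(0,1]$.*

*Then every sequence of minimizers satisfies*
$$
s=D^{1+o(1)},\qquad K_{\rm eff}\asymp N/\sqrt L,
$$
*and the optimal value is*
$$V^*=2L-2\log L+\Psi(\alpha)+o(1).$$

The proof is given in **Appendix C**.

### 3.3. Tuning parameters

Let $\lambda_2\to0$, with $K\ge\lambda_2^{-2}$ and $q\ge\lambda_2^{-1}$. For fixed $\rho$, the theorems give the following counts.

| Fused penalty | Retained noise dimensions |
|---|---|
| $\lambda_1=0$ | of order $\ell^2$ |
| $\lambda_1K=\lambda_2^\rho$, $\rho\ge2$ | between $c\ell^2$ and $C\ell^4$ |
| $\lambda_1K=\lambda_2^\rho$, $1\le\rho<2$ | $\lambda_2^{-(2-\rho)+o(1)}$ |
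| $\lambda_1K=\lambda_2^\rho$, $0<\rho\le1$ | $\lambda_2^{-\rho+o(1)}$ |

The count is not monotone in $\lambda_1$, and its exponent peaks at $\lambda_1K=\lambda_2$. In the first row $s\asymp\log^2K_{\rm eff}$, whereas in the last row $s=K_{\rm eff}^{1+o(1)}$.

## 4. Application

The consistency theorems of [14] assume $\lambda_1\asymp\lambda_2$, $n^{1/2}\lambda_lp\to0$ and $n^{-2}\lambda_l^{-2}p\to0$, where $p$ is the total dimension. We combine these rates with the initial number of centroids used in the experiments of [14].

**Theorem 3.** *Replace the expectation in (1) by the average over $n$ independent copies of $Z$. Let $K=\lfloor\sqrt n\rfloor$, $q=\lfloor n^a\rfloor$ and $\lambda_1=\lambda_2=n^{-b}$, where $a>0$ and*
$$\tfrac12+a<b<1-\tfrac a2.$$
*Then the number $\hat s$ of noise dimensions retained by any global minimizer satisfies $\log\hat s/\log q\to1$ in probability.*

The proof is given in **Appendix D**. This does not contradict the selection theorem of [14], which uses adaptive weights and assumes that the optimal k-means centroids vanish on the redundant coordinates.

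## 5. Conclusion and discussion

In our model, spare centroids couple the two directions of BiPClust. A small group lasso alone confines the noise to order $\log^2(1/\lambda_2)$ dimensions, and the fused lasso can raise this to a power of $1/\lambda_2$. Its strength is governed by $\lambda_1K$, so the initial number of centroids acts as a tuning parameter.

The results concern global minimizers, unweighted penalties and Gaussian noise. They do not describe the local solutions of a particular algorithm. It remains open whether $s/\ell^2$ converges when $\lambda_1=0$, and what the exact order of $s$ is when $0<\tau\le\lambda_2^2$.

## Appendix A. A lemma on cell sizes

Write $T=\mu_{k(Z)}$. A minimizer remains optimal when the assignment $k(Z)$ is frozen. Scaling noise column $j$ and differentiating therefore gives
$$
2E[X_jT_j]-2ET_j^2=\lambda_1\sum_{k<l}|\mu_{kj}-\mu_{lj}|+\lambda_2\sigma_j. \tag{A.1}
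$$
Also, for any $x_1,\dots,x_K$ with mean $\bar x$, the triangle inequality gives
$$
\sum_l\|x_k-x_l\|_1\ge K\|x_k-\bar x\|_1,\qquad 
\frac K2\sum_k\|x_k-\bar x\|_1\le\sum_{k<l}\|x_k-x_l\|_1\le K\sum_k\|x_k\|_1. \tag{A.2}
$$

**Lemma 1.** *Let $y$ be large and $M=1/\bar\Phi(\sqrt y)$. Suppose an admissible configuration satisfies*
$$
P(F>y+t)\le C(1+B)^2e^{-ct}\qquad(t\ge1). \tag{A.3}
$$
*Then $V\le y+C-B/2$. If also $V\ge y-C$, then $B\le C$, $E(G-y)^2\le C$, and:*

- *(a) $P(f_{k(Z)}\le y-t)\le Ce^{-ct^2}$ for $t\ge0$;*
- *(b) $\sum_kw_k^2\le C/M$;*
- *(c) $\sum_k|E[HX1_k]|^2\le Cy\|H\|_{L^4}^2/M$ for every real random variable $H\in L^4$;*
- *(d) if the configuration is a minimizer, then $s\le Cy/\{M(\tau+\lambda_2)^2\}$.*

**Proof.** Integrating (A.3) gives $E(F-y)_+\le C+C\log(1+B)$, and the first claim follows. If $V\ge y-C$, then $B\le C$ and $EF\ge y-C$, so $E|F-y|\le C$.

Since $F$ is convex, the Paouris–Valettas inequality gives $P(F\le y-t)\le Ce^{-ct^2}$. Together with (2) and (A.3), this proves (a) and the second moment bound.

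(b) Partition the sample space into $A_1=\{f_{k(Z)}>y-1\}$ and $A_t=\{y-t<f_{k(Z)}\le y-t+1\}$ for $t=2,3,\dots$. By (a), $P(A_t)\le Ce^{-ct^2}$. Moreover,
$$P(k(Z)=k,\ A_t)\le Ce^{2t}/M.$$
This follows from (3) for $t\le y/2$, and from $M\le Ce^{2t}$ otherwise. Minkowski's inequality now yields
$$
\Big(\sum_kw_k^3\Big)^{1/3}\le C\sum_t\big(e^{4t}M^{-2}e^{-ct^2}\big)^{1/3}\le CM^{-2/3}.
$$
Since $\sum w_k^2\le(\sum w_k^3)^{1/2}$, (b) follows.

(c) Let $e$ be a unit vector parallel to $E[HX1_k]$. Use $|\langle X,e\rangle|\le2\sqrt y+(|\langle X,e\rangle|-2\sqrt y)_+$ and apply Cauchy–Schwarz to each term. This gives
$$
|E[HX1_k]|^2\le C(yw_k+e^{-2y})\,E[H^21_k].
$$
Sum over $k$ and use $E[w_{k(Z)}H^2]\le(\sum w_k^3)^{1/2}\|H\|_{L^4}^2$.

(d) Suppose $\sigma_j>0$, and let $b_j=(E[X_j1_k])_k$. Then $E[X_jT_j]=\langle b_j,\mu_{\cdot j}\rangle$, so (A.1) gives $|b_j|\ge\lambda_2/2$.

The entries of $b_j$ sum to zero. Writing $\bar\mu$ for the mean of the $\mu_k$, we get
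$$0<E[X_jT_j]\le|b_j|\sum_k|\mu_{kj}-\bar\mu_j|.$$
Hence (A.1) and (A.2) also give $|b_j|\ge\tau/4$. Sum $|b_j|^2$ over $j$ and apply (c) with $H=1$. ∎

## Appendix B. Proof of Theorem 1

**Lemma 2.** *Let $A=\sum_j\sigma_j$, let $y$ be large, and let $1\le h\le y$. There is a set $U$ of at most $16hA^2/y^3$ indices such that*
$$
P\Big(\max_{k\notin U}f_k>y\Big)\le Ce^{-ch}\big(1+A^2y^{-3}\bar\Phi(\sqrt y)\big).
$$
*The set $U$ is empty if $s\le y^2/(2h)$.*

**Proof.** Order the columns so that $\sigma_1\ge\sigma_2\ge\cdots$, adding zero columns and independent Gaussian coordinates if necessary. Then
$$\sum_k|\mu_k|^2\le A^2,\qquad\sum_{j>m}\sigma_j^2\le A^2/m.$$

If $|\mu_k|^2\notin[y/2,2y]$, then (3) gives $P(f_k>y)\le C|\mu_k|^2e^{-cy}\bar\Phi(\sqrt y)$. The sum of these probabilities is within the asserted bound.

Give every other centroid a *type*: the least $m\in\{1,2,4,\dots\}$ such that its first $m$ coordinates carry at least half of $|\mu_k|^2$. By the last display, at most $8A^2/(my)$ centroids have type $m$. All types are less than $2s$. Let $U$ consist of the centroids whose type exceeds $y^2/h$. Both claims about the size of $U$ follow.

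Fix a type $m\le y^2/h$. Let $\Pi$ be the projection on the first $m$ coordinates, and put
$$\Omega_m=\{|\Pi X|^2\le m+y/8\},\qquad h_m=\min(y^2/m,\,y).$$
The chi-square tail bound gives $P(\Omega_m^c)\le Ce^{-ch_m}$.

For a centroid of type $m$, condition on $f_k>y$ and use (4):
$$
|\Pi X|^2\ge t^2/2+2t\langle\Pi v_k,X^\perp\rangle+|\Pi X^\perp|^2 .
$$
The middle term is at least $-t^2/4$, except with probability $e^{-cy}$. The last term dominates a $\chi^2_{m-1}$ variable. Outside the exceptional event, $\Omega_m$ forces this variable to be at most $m-y/8$. Hence
$$P(f_k>y,\ \Omega_m)\le Ce^{-ch_m}\bar\Phi(\sqrt y).$$

The types outside $U$ thus contribute at most
$$
C\sum_{m\le y^2/h}e^{-ch_m}\Big(1+\frac{y^2}{m}\,A^2y^{-3}\bar\Phi(\sqrt y)\Big).
$$
The sum runs over powers of two. Splitting it at $m=y$ shows that $\sum(y^2/m)e^{-ch_m}\le Ce^{-c'h}$, which proves the lemma. ∎

Put $y_*=4\ell-7\log\ell$, so that $M=1/\bar\Phi(\sqrt{y_*})\asymp\lambda_2^{-2}\ell^{-3}$. Steps 1 and 2 assume only $0\le\tau\le\lambda_2^2$.

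**Step 1: a random competitor.** Let $d=\lfloor\ell^2\rfloor$ and $M_0=\lfloor M\rfloor\le K$. Let $a$ be the expected maximum of $M_0$ independent standard normal variables. Then
$$a^2=2\log M_0-\log\log M_0+O(1)=y_*+O(1).$$
Take $\mu_k=ag_k/\sqrt d$ for $k\le M_0$, with independent standard Gaussian vectors $g_k\in\mathbb R^d$. Set all other entries to zero.

Let $k^*$ maximize $\langle X,g_k\rangle$. Then $E\langle X,g_{k^*}\rangle\ge a\sqrt{d-1}$. Also $E|g_{k^*}|^2\le d+a^2$, because a maximum of standard normal variables has variance at most 1. Averaging over the configuration,
$$
EF\ge2a^2\sqrt{1-1/d}-a^2(1+a^2/d)\ge y_*-C,
$$
$$
EB\le\lambda_2a\sqrt{Md}+\tau Ma\sqrt d\le C.
$$
Hence $V^*\ge y_*-C$.

**Step 2: the lower bound and the cells.** Since $A\le B/\lambda_2$, at $y=y_*+t$ with $t\ge-y_*/2$ we have
$$A^2y^{-3}\bar\Phi(\sqrt y)\le CB^2e^{-t/2}.$$
Lemma 2 with $h=t$ and a union bound over $U$ give (A.3) at level $y_*$. By Step 1, all of Lemma 1 applies to every minimizer. In particular,
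$$B\le C,\qquad K_{\rm eff}\ge cM,\qquad s\le C\ell^4.$$

By Lemma 1(a), there is a constant $t_0$ such that $P(f_{k(Z)}>y)\ge3/4$ at $y=y_*-t_0$. Choose a constant $h$ for which the bound of Lemma 2 at this $y$ is at most $1/4$. Then $\sum_{k\in U}w_k\ge1/2$.

Thus $U$ is nonempty, so $s>y^2/(2h)\ge c\ell^2$. Cauchy–Schwarz also gives $K_{\rm eff}\le4\,\#U\le CM$.

**Step 3: a second-order condition.** From now on $\lambda_1=0$. Rotating the noise coordinates leaves $EG$ unchanged. A rotation of two columns $u,v$ to their singular directions changes $|u|+|v|$ into the nuclear norm
$$(|u|^2+|v|^2+2|u\wedge v|)^{1/2}.$$
This relation between the two norms is familiar from [1]. It shows that the noise columns of a minimizer are orthogonal.

Take distinct columns with $\sigma_i\ge\sigma_j>0$. Replace $\mu_{\cdot i}$ by $\mu_{\cdot i}+\varepsilon\mu_{\cdot j}$, and then rotate as above. The penalty increases by
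$$
\lambda_2\Big(\sqrt{(\sigma_i+\sigma_j)^2+\varepsilon^2\sigma_j^2}-\sigma_i-\sigma_j\Big)
=\frac{\lambda_2\sigma_j^2\,\varepsilon^2}{2(\sigma_i+\sigma_j)}+O(\varepsilon^4).
$$

Before the rotation, the new score of centroid $k$ at $X$ equals its old score at $X'=X+\varepsilon X_ie_j$, minus $2\varepsilon\mu_{ki}\mu_{kj}+\varepsilon^2\mu_{kj}^2$. Assign $(S,X)$ to $k(S,X')$ and change variables. The new value of $EG$ is then at least
$$
E\Big[(G-2\varepsilon T_iT_j-\varepsilon^2T_j^2)\exp\big(\varepsilon X_iX_j-\varepsilon^2X_i^2/2\big)\Big].
$$
This expression is smooth near $\varepsilon=0$ and equals $EG$ there.

Since $\nabla_XG=2T$ almost everywhere, Gaussian integration by parts gives
$$\tfrac12E[GX_i^2(X_j^2-1)]=E[X_i^2X_jT_j].$$
Optimality at $\varepsilon=0$ therefore bounds the coefficient of $\varepsilon^2$:
$$
E[X_i^2X_jT_j]-2E[X_iT_iX_jT_j]-ET_j^2\le\frac{\lambda_2\sigma_j^2}{2(\sigma_i+\sigma_j)}\le\frac{\lambda_2\sigma_j}4 .
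$$
By (A.1), $E[X_jT_j]-ET_j^2=\lambda_2\sigma_j/2$. Subtracting, we obtain
$$
E\big[(1-X_i^2+2X_iT_i)X_jT_j\big]\ge\lambda_2\sigma_j/4. \tag{B.1}
$$

**Step 4: the upper bound.** Let $I$ index the $m=\lfloor s/2\rfloor$ largest columns, and put
$$H=m-|X_I|^2+2\langle X_I,T_I\rangle.$$
We first bound $H$. With the assignment frozen, stationarity in a nonzero column reads
$$\mu_{kj}\big(w_k+\lambda_2/(2\sigma_j)\big)=E[X_j1_k].$$
We have $\sigma_j\le C/\lambda_2$. Jensen's inequality for exponential moments gives $|E[X1_k]|\le w_k\sqrt{2\log(1/w_k)}$. Therefore
$$
|\mu_k|\le\frac{w_k\sqrt{2\log(1/w_k)}}{w_k+c\lambda_2^2}\le C\sqrt\ell .
$$
Also $\sum_k|\mu_k|^2\le Ce^{2\ell}$. So for $t\ge1$,
$$
P(|\langle X_I,T_I\rangle|>t)\le2\sum_{k:\,\mu_k\ne0}e^{-t^2/(2|\mu_k|^2)}\le Ce^{-ct^2/\ell}\sum_k|\mu_k|^2\le Ce^{2\ell-ct^2/\ell}.
$$
It follows that $\|H\|_{L^4}^2\le C(m+\ell^2)$.

For a nonzero column $j\notin I$, sum (B.1) over $i\in I$:
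$$
\frac{m\lambda_2\sigma_j}4\le E[HX_jT_j]\le\sigma_j\Big(\sum_k\big(E[HX_j1_k]\big)^2\Big)^{1/2}.
$$
There are at least $m$ such columns. Cancel $\sigma_j$, square, sum over $j$, and apply Lemma 1(c):
$$
m^3\lambda_2^2\le C(m+\ell^2)\,\ell/M\le C\lambda_2^2\ell^4(m+\ell^2).
$$
Hence $m\le C\ell^2$, which proves Theorem 1. ∎

## Appendix C. Proof of Theorem 2

We need a one-sided asymptotic form of Šidák's inequality. For a common threshold, Mulgund [5,6] proved sharper finite comparisons, and [5] also uses truncated exponentials. The use of Gaussian barycenters in correlation inequalities goes back to Szarek and Werner [11]. We prove the version needed here directly.

**Lemma 3.** *Consider a sequence of finite families of unit vectors $v_k$ and thresholds $z_k$. Suppose $\min z_k\to\infty$, $\max z_k/\min z_k\to1$ and $\sum_k\bar\Phi(z_k)\le I+o(1)$, with $I<\infty$. Then*
$$\liminf P(\langle X,v_k\rangle\le z_k\ \forall k)\ge e^{-I}.$$

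**Proof.** We may assume that the $v_k$ are distinct. For $t\ge0$ put $\zeta_k=z_k+t$. Let $p(t)$ and $\bar x$ be the Gaussian measure and barycenter of the polyhedron $\{x:\langle x,v_k\rangle\le\zeta_k\ \forall k\}$. Šidák's inequality gives $p(t)\ge c$.

Conditionally on this polyhedron, $\langle X,v_k\rangle$ has density $g_k\varphi$. Here $g_k$ is log-concave by Prékopa's theorem, is at most $1/c$, and vanishes beyond $\zeta_k$. Put $r_k=g_k(\zeta_k)$. Moving the facets and applying the divergence theorem give, respectively,
$$
p'/p=\sum_kr_k\varphi(\zeta_k),\qquad\bar x=-\sum_kr_k\varphi(\zeta_k)v_k .
$$
In particular,
$$\sum_kr_k\varphi(\zeta_k)\langle\bar x,v_k\rangle=-|\bar x|^2\le0. \tag{C.1}$$

If $r_k>0$, choose $a\in\mathbb R$ so that $\tilde g(x)=r_ke^{a(x-\zeta_k)}1_{x\le\zeta_k}$ satisfies $\int\tilde g\varphi=1$. The function $\log(g_k/\tilde g)$ is concave on $(-\infty,\zeta_k]$ and vanishes at $\zeta_k$. So $g_k-\tilde g$ changes sign at most once, from negative to positive. Comparing means gives
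$$\langle\bar x,v_k\rangle\ge a-r_k\varphi(\zeta_k).$$

The normalization of $\tilde g$ reads $\log r_k=a\zeta_k-a^2/2-\log\Phi(\zeta_k-a)$. Thus $\log r_k\le a\zeta_k+o(1)$ when $a\le1$. The same bound holds when $a>1$, because $r_k\le1/c$. Hence, uniformly in $k$ and $t$,
$$\zeta_k\langle\bar x,v_k\rangle\ge\log r_k-o(1).$$

Insert this into (C.1) and use $r\log r\ge r-1$. We get
$$(1-o(1))\sum_kr_k\varphi(\zeta_k)/\zeta_k\le\sum_k\varphi(\zeta_k)/\zeta_k.$$
Thus $p'/p\le(1+o(1))\sum_k\varphi(z_k+t)$. Integrating over $t\ge0$ completes the proof. ∎

Put $y_0=2L-2\log L$ and $u=\sqrt{y_0}$. Then
$$
u\sim\sqrt{2L},\qquad\bar\Phi(u)\sim\frac{\sqrt L}{2\sqrt\pi\,N}. \tag{C.2}
$$

**Step 1: a tail bound.** Let $\eta_k=\mu_k-\bar\mu$. By (A.2), $\sum_k\|\eta_k\|_1\le2BN$. For large $y$, the set $U_0=\{k:|\eta_k|\ge\sqrt y/8\}$ therefore has at most $16BN/\sqrt y$ elements.

Write $\langle X,\bar\mu\rangle=|\bar\mu|g$ with $g$ standard normal. Since $|\mu_k|^2\ge|\bar\mu|^2/2-|\eta_k|^2$,
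$$f_k\le2g^2+|\eta_k|^2+2\langle X,\eta_k\rangle.$$
For $k\notin U_0$, the event $f_k>y$ thus requires $g^2>y/8$ or $\langle X,\eta_k\rangle>y/4$. The latter has probability at most $e^{-y^2/(32|\eta_k|^2)}\le8|\eta_k|e^{-y}/y$. Hence
$$
P\Big(\max_{k\notin U_0}f_k>y\Big)\le2e^{-y/16}+CBNe^{-y}. \tag{C.3}
$$
A union bound over $U_0$ now gives (A.3) at level $y_0$, for every configuration.

**Step 2: a sparse competitor.** We show that
$$\liminf(V^*-y_0)\ge\Psi(\alpha). \tag{C.4}$$
The construction is a random subcode of a sparse regression code, analyzed by the second moment method as in [12].

Fix $0<\beta<\beta'<\alpha$ and write $\kappa=\kappa(\beta)$. Choose a unit vector $(a_1,\dots,a_m)$ with $0<a_i\le\sqrt\beta$ and $\sum a_i=\kappa$. Reserve $m$ blocks of $d=\lfloor N^{\beta'}\rfloor$ noise coordinates. Fix a finitely supported $\nu$ on $Q$.

Draw $M=\lfloor2N/(\kappa u)\rfloor\le K$ centroids independently. Each has $\theta_k\sim\nu$ and, independently in each block $i$, the entry $ua_i$ at one uniformly chosen coordinate. All other entries and centroids are zero.

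The fused penalty is at most $\tau M(\kappa u+C)=2+o(1)$. The group penalty is at most $C\lambda_2\sqrt{dML}$, which tends to zero because $\lambda_2^2\le\tau/D$.

Let $\omega(z)$ be the fraction of the $d^m$ tuples $(j_1,\dots,j_m)$ with $\sum_ia_iX_{i,j_i}>z$. We claim that, uniformly for $|z-u|\le2$,
$$
P\big(\omega(z)<(1-N^{-c})\bar\Phi(z)\big)\le N^{-c}. \tag{C.5}
$$
Fix $\delta>0$ with $2m\delta<\beta'-\beta$. Count only those tuples that also satisfy $X_{i,j_i}\le(a_i+\delta)z$ for all $i$. Regressing $X_{i,j_i}$ on the weighted sum shows that this lowers the expected fraction by at most
$$m\{\bar\Phi((1+\delta/2)z)+\bar\Phi(z)\bar\Phi(\delta z/2)\}\le N^{-c}\bar\Phi(z).$$

Tuples that differ in every block are independent. Pairs that agree exactly on a nonempty set $J$ of blocks have frequency at most $d^{-\#J}$. Condition on the first tuple of such a pair and apply Chernoff's bound with parameter $z$ to the second. The probability that both are counted is at most
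$$
\bar\Phi(z)\exp\Big\{-\frac{z^2}2\Big(1-\sum_{i\in J}a_i^2\Big)+m\delta z^2\Big\}\le\bar\Phi(z)^2N^{\beta\#J+2m\delta+o(1)}.
$$
The truncated fraction thus has variance at most $N^{-c}\bar\Phi(z)^2$. Chebyshev's inequality proves (C.5), with a smaller $c$.

Given $(S,X)$, the scores of the $M$ centroids are independent. Averaging over $X$ and the configuration, (C.5) gives, for $|x|\le2u$,
$$
P(G\le y_0+x\mid S)\le CN^{-c}+\exp\Big\{-(1-N^{-c})M\!\int\bar\Phi\Big(u+\frac{x+|S-\theta|^2}{2u}\Big)d\nu(\theta)\Big\}.
$$
For fixed $x$, (C.2) shows that the right side tends to
$$\exp\big\{-m_\nu(S)e^{-x/2}/(\kappa\sqrt{2\pi})\big\}.$$
For $-2u\le x\le0$, it is at most $CN^{-c}+\exp(-ce^{-x/4})$. The range below $-2u$ contributes $o(1)$ to the mean by Cauchy–Schwarz, since $G\ge f_1-C$ gives $\|(y_0-G)_+\|_{L^2}=O(L)$.

The distribution function $\exp(-Ie^{-x/2})$ has mean $2\log I+2\gamma$. Apply Fatou's lemma to the upper tail and dominated convergence to the lower tail:
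$$
\liminf E(G-y_0)\ge2\gamma+2E\log m_\nu(S)-\log(2\pi\kappa^2).
$$
Subtract the penalty, optimize over the weakly dense set of finitely supported $\nu$, and let $\beta\uparrow\alpha$. This proves (C.4).

**Step 3: the converse.** We show that for fixed $\beta>0$, every sequence of admissible configurations with $s\le N^\beta$ satisfies
$$
\limsup(V-y_0)\le\Psi(\beta). \tag{C.6}
$$
Pass to a subsequence attaining the limit superior. We may assume $V\ge y_0-C$ and, by Lemma 1, $B\to B_\infty<\infty$. Discard the zero noise columns. Fix $0<\kappa'<\kappa(\beta)$ and put
$$U=\{k:\|\eta_k\|_1\ge\kappa'u\}.$$

We claim that for $y=y_0+O(1)$,
$$
P\Big(\max_{k\notin U}f_k>y\Big)\to0. \tag{C.7}
$$
By (C.3), only the $O(N)$ indices in $U_0\setminus U$ matter. Since $N\bar\Phi(\sqrt y)=O(\sqrt L)$, we may discard indices whose contribution is at most $N^{-c}\bar\Phi(\sqrt y)$ each.

Fix a small $\varepsilon>0$. By (3), we discard those with $\big||\mu_k|-u\big|>\varepsilon u$. If any index remains, then $|\bar\mu|\le|\mu_k|+|\eta_k|\le Cu$. Hence $J=\{j:|\bar\mu_j|>\varepsilon u\}$ has bounded size.

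Let $W$ be the span of $\bar\mu$ and the coordinate vectors $e_j$, $j\in J$, and let $\Pi$ be the projection on $W$. Since $W$ has bounded dimension and $s\le N^\beta$, the event
$$
\Omega=\{|\Pi X|\le\varepsilon u,\ \|X\|_\infty\le(\sqrt\beta+\varepsilon)u\}
$$
has probability tending to one.

Suppose $|\Pi v_k|>2\varepsilon$ or $\|v_k\|_\infty>\sqrt\beta+2\varepsilon$. In representation (4), $\Omega$ then forces the component of $X^\perp$ along some fixed unit vector to be below $-\varepsilon u/2$. Thus $P(f_k>y,\Omega)\le N^{-c}\bar\Phi(\sqrt y)$, and we discard these indices too.

For a remaining index, let $x$ be $\eta_k$ with its coordinates in $J$ set to zero. Then $\mu_k-x\in W$, so
$$
|x|\ge(1-\varepsilon)(1-2\varepsilon)u,\qquad\|x\|_\infty\le\{(1+\varepsilon)(\sqrt\beta+2\varepsilon)+\varepsilon\}u.
$$
For small $\varepsilon$, continuity of $\kappa$ gives
$$\|\eta_k\|_1\ge|x|\,\kappa(\|x\|_\infty^2/|x|^2)\ge\kappa'u.$$
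This contradicts $k\notin U$. No index remains, and (C.7) follows.

Next, $\#U\le2BN/(\kappa'u)=o(K)$. Sum the first inequality of (A.2) over $k\in U$ and subtract the pairs counted twice. This gives
$$B\ge\lambda_1(K-\#U)\sum_{k\in U}\|\eta_k\|_1,\qquad\text{so}\qquad\#U\le(1+o(1))\frac{BN}{\kappa'u}.$$

Along a further subsequence, the empirical measure of $(\theta_k)_{k\in U}$ converges weakly to some $\nu$, taken arbitrarily if $U$ is empty. Fix $S$, a real $x$ and $b>B_\infty$. Put $z_k=(y_0+x+|S-\theta_k|^2)^{1/2}$. By (C.2),
$$
\limsup\sum_{k\in U}\bar\Phi(z_k)\le I(S)e^{-x/2},\qquad I(S)=\frac{b\,m_\nu(S)}{\kappa'\sqrt{8\pi}}.
$$
The inequality $\langle X,v_k\rangle\le z_k$ implies $f_k\le z_k^2$, where $v_k$ is any unit vector if $\mu_k=0$. Lemma 3 and (C.7) therefore give
$$
\liminf P(G\le y_0+x\mid S)\ge\exp\{-I(S)e^{-x/2}\}.
$$

Integrate over $S$ and $x$ using Fatou's lemma, with the upper tail dominated by (A.3). We obtain
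$$\limsup(V-y_0)\le2\gamma+2E\log I(S)-B_\infty.$$
Finally use $2\log b\le b+2\log2-2$, and let $b\downarrow B_\infty$ and $\kappa'\uparrow\kappa(\beta)$. This proves (C.6).

**Step 4: conclusion.** By Step 1 and (C.4), Lemma 1 applies to minimizers, with $1/\bar\Phi(u)\asymp N/\sqrt L$. Part (d) and $s\le q$ give $s\le CL^{3/2}D$.

For $\beta<\alpha$ we have $\Psi(\beta)<\Psi(\alpha)$. So (C.4) and (C.6) force $s>N^\beta$ eventually. Hence $s=D^{1+o(1)}$. Applying (C.6) with $\beta\downarrow\alpha$ gives the expansion of $V^*$.

Lemma 1(b) gives $K_{\rm eff}\ge cN/\sqrt L$. At $y=y_0-t_0$ with $t_0$ a large constant, Lemma 1(a) and (C.3) give $\sum_{k\in U_0}w_k\ge1/2$. Thus $K_{\rm eff}\le4\,\#U_0\le CN/\sqrt L$. ∎

## Appendix D. Proof of Theorem 3

Here $N\sim n^{b-1/2}$, and eventually $q\le N\le K$ and $D=q$. Theorem 2 applies to the population problem with $\alpha=a/(b-1/2)$. We show that an empirical minimizer $\hat\xi$ has value $V^*-o_P(1)$.

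Let $P_n$ be the empirical measure and $r=3\sqrt{\log n}$. With probability tending to one, all data entries lie in $[-r,r]$ and $P_n|Z|^2\le2q$. On this event, clipping shows that $\hat\xi$ is admissible with entries in $[-r,r]$. Comparison with the zero configuration gives $B(\hat\xi)\le2q$.

For $t\ge1$, let $\mathcal C_t$ be the class of admissible configurations with entries in $[-r,r]$ and $B\le t$. Write
$$
G=-|S|^2+2\langle Z,\bar\xi\rangle-|\bar\xi|^2+\max_k\big\{2\langle Z,\xi_k-\bar\xi\rangle-(|\xi_k|^2-|\bar\xi|^2)\big\}.
$$
On $\mathcal C_t$ we have
$$\sum_k\|\xi_k-\bar\xi\|_1\le2tN,\qquad\big||\xi_k|^2-|\bar\xi|^2\big|\le2r\|\xi_k-\bar\xi\|_1.$$

By symmetrization and Maurer's inequality, the maximum contributes to $E\sup_{\mathcal C_t}(P_nG-EG)$ at most
$$
\frac{CtN}n\Big(E\max_{k,j}\Big|\sum_i\epsilon_{ik}Z_{ij}\Big|+r\,E\max_k\Big|\sum_i\epsilon_{ik}\Big|\Big)\le\frac{CtN\log n}{\sqrt n}.
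$$
The other terms contribute at most $Crq/\sqrt n$. With $\delta_n=n^{b-1}\log n$, it follows that
$$E\sup_{\mathcal C_t}(P_nG-EG)\le Ct\delta_n.$$
The same bound holds for the positive part of this supremum, since $\mathcal C_t$ contains the zero configuration.

For a fixed population minimizer, Lemma 1 gives $\operatorname{Var}G\le C$, so $P_nG-EG=O_P(n^{-1/2})$. Consequently, on the event $\hat\xi\in\mathcal C_t$,
$$
V(\hat\xi)\ge V^*-O_P(t\delta_n). \tag{D.1}
$$

First take $t=2q$. The bound $V\le y_0+C-B/2$ of Lemma 1 then gives $B(\hat\xi)=O_P(1+q\delta_n)$. Applying (D.1) again with this improved bound,
$$
V(\hat\xi)\ge V^*-O_P(\delta_n+q\delta_n^2)=y_0+\Psi(\alpha)-o_P(1),
$$
because $a+2b<2$. By (C.6), $P(\hat s\le N^\beta)\to0$ for every $0<\beta<\alpha$. Since $\hat s\le q=N^{\alpha+o(1)}$, the theorem follows. ∎
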